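# Nonparametric Estimation of Matrix Valued Functions with Low Rank Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A:[0,1]\to\mathbb H_m$ be a Hermitian matrix valued function of Hölder smoothness $\beta$, observed through $n$ noisy entries at random times. Known convergence rates involve a single rank parameter. We give each derivative $A^{(k)}$, $0\le k\le\ell$, its own rank bound $r_k$, so that $A$ itself may have full rank. One can reduce to $r_0\ge\dots\ge r_\ell$. For $n\ge mr_0$ we prove that the minimax integrated risk is of exact order $mr_0/n+(m\bar r/n)^{2\beta/(2\beta+1)}$, where $\bar r$ is the weighted geometric mean defined by
$$\bar r^{\,2\beta}=r_0\,r_1^2\cdots r_{\ell-1}^2\,r_\ell^{\,2(\beta-\ell)+1}.$$
Piecewise polynomial fits with one fixed bandwidth, however they are penalized, gain nothing from the ranks of the derivatives. Thresholding the spectra of wavelet coefficients attains the optimal rate without knowing the ranks or the smoothness, under mild conditions on $m$ and $n$. We also treat Schatten $p$-norm losses, $2\le p\le\infty$, and functions of several variables.

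## 1. Introduction

Consider the regression model
$$\mathbb E(Y_j\mid\tau_j,X_j)=\langle A(\tau_j),X_j\rangle,\qquad j=1,\dots,n,\tag{1.1}$$
in which a bounded response $Y_j$ measures a random entry of $A$ at a random time $\tau_j$. Zhou [17] showed that the minimax rate over a Hölder class is $(mr/n)^{2\beta/(2\beta+1)}$ up to a logarithmic factor. Assumption A3 of that paper requires all of $A,A',\dots,A^{(\ell)}$ to have rank at most $r$.

That assumption consists of $\ell+1$ conditions, and we ask how much each of them is worth. What is the minimax rate when $\operatorname{rank}A^{(k)}(t)\le r_k$ for arbitrary $r_0,\dots,r_\ell$? In the following examples the derivatives have much smaller rank than the function.

*Example 1. Accumulated updates.* A running Gram matrix $A(t)=A(0)+\int_0^tu(x)u(x)^*dx$ has a derivative of rank one. It typically has full rank, even when $A(0)=0$.

*Example 2. Few moving points.* Let $A_{ij}(t)=K(p_i(t),p_j(t))$ for a smooth symmetric kernel $K$. If at most $r$ of the $m$ points move at any one time, then $\operatorname{rank}A'(t)\le2r$, whatever the rank of $A(t)$.

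*Example 3. Factors with trends.* Let $A(t)=\sum_if_i(t)u_iu_i^*$. At a given time $r_0$ factors are present, $r_1$ are changing, and only $r_2$ are changing their trend.

For $r_0\ge\dots\ge r_\ell$ and $n\ge mr_0$, the answer is
$$\inf_{\hat A}\sup_A\ \mathbb E\,\frac1{m^2}\int_0^1\|\hat A(t)-A(t)\|_2^2\,dt\ \asymp\ \frac{mr_0}n+\Big(\frac{m\bar r}n\Big)^{\frac{2\beta}{2\beta+1}},\tag{1.2}$$
where
$$\log\bar r=\frac1\beta\Big(\frac12\log r_0+\sum_{k=1}^{\ell-1}\log r_k+\big(\beta-\ell+\tfrac12\big)\log r_\ell\Big).\tag{1.3}$$
Thus the logarithms of the ranks are averaged by the trapezoidal rule. A sequence that is not monotone is first replaced by its running minimum.

For a function with rank one velocity, (1.2) is $m^2/n+m\,n^{-2\beta/(2\beta+1)}$, compared with $(m^2/n)^{2\beta/(2\beta+1)}$ without rank information. The conditions also reinforce one another. For $\beta=\ell=2$ and ranks $(m,\sqrt m,1)$ we get $\bar r=m^{1/2}$. The condition on $A'$ alone gives $m^{5/8}$, and the condition on $A''$ alone gives $m^{3/4}$.

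In Section 3, we bound the singular values of the wavelet coefficients of $A$ by a product of the ranks, and derive an adaptive estimator. In Section 4, we obtain the upper bound in (1.2) without further conditions on $m$ and $n$. In Section 5, we give matching lower bounds. We also show there that a fit with one bandwidth, such as the local polynomial Lasso of [17], cannot do better than $(mr_0/n)^{2\beta/(2\beta+1)}$. The proofs are in Section 6.

After [17], the closest work is that of Chen, Yang and Yao [6]. They obtain the rate $(mr_0\log m/n)^{4/5}$ for twice differentiable functions of rank $r_0$, and also allow dependent data. Time varying factor models are studied in [2, 12, 15], and smooth dynamic graphons in [11]. In these works the structural assumption concerns the matrix itself. To our knowledge, no rate exploiting a smaller rank of the derivatives was known. When all ranks are equal, (1.2) removes the logarithm from the bound of [17]; for static matrices this was done in [9].

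Several of our tools are standard. Spectral thresholding for matrix completion is studied in [5, 10], wavelet shrinkage is due to [7], and the basis is that of [1]. Section 4 uses the relation between entropy and risk found by Le Cam and Birgé; see [4, 16]. Our least favorable functions use convolutions of boxes of unequal widths, as in [8, §1.3]. The new ingredients are the product bound of Theorem 3.1 and the arrangement of these convolutions, which saturates all the rank conditions at once.

## 2. Preliminaries

### 2.1. Notations

We write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values of $M$, $\|M\|_p$ for their $\ell_p$-norm, and $\|M\|=\|M\|_\infty$. For real $R\ge0$, let $e_R(M)=\sum_{i>R}\sigma_i(M)$. This is the nuclear norm distance from $M$ to the matrices of rank at most $R$, so
$$e_{R+R'}(M+M')\le e_R(M)+e_{R'}(M').\tag{2.1}$$
Positive constants $c,C$, and those implied by $\asymp$, may depend on the parameters $a,L,\beta,\ell,d,D,p$ introduced below. They never depend on $m$, $n$ or the ranks.

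### 2.2. Sampling

Let $m\ge2$ and $\langle M,M'\rangle=\operatorname{tr}(MM')$. The space $\mathbb H_m$ has the orthonormal basis $\mathcal X=\{E_{uv}\}$, where $E_{uu}=e_ue_u^T$ and, for $u<v$,
$$E_{vu}=\tfrac1{\sqrt2}(e_ue_v^T+e_ve_u^T),\qquad E_{uv}=\tfrac{\mathrm i}{\sqrt2}(e_ue_v^T-e_ve_u^T).$$
We let the argument of $A$ range over $I=[0,1]^d$; the setting of [17] is $d=1$. The triples in (1.1) are i.i.d. The variables $\tau_j$ and $X_j$ are independent and uniform on $I$ and $\mathcal X$, and $|Y_j|\le a$.

### 2.3. Functions with a rank profile

Fix an integer $\ell\ge1$ and $\beta\in[\ell,\ell+1]$. The class $\Sigma(\beta,L)$ consists of the $f\in C^\ell(I)$ such that $|\partial^\alpha f(t)-\partial^\alpha f(t')|\le L|t-t'|^{\beta-\ell}$ for $|\alpha|=\ell$ and $t\ne t'$. Given $\mathbf r=(r_0,\dots,r_\ell)\in\{1,\dots,m\}^{\ell+1}$, let $\mathcal A(\mathbf r)$ be the set of $A:I\to\mathbb H_m$ with the following properties.

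**B1.** For each $E\in\mathcal X$, the function $\langle A(\cdot),E\rangle$ lies in $\Sigma(\beta,L)$ and is bounded by $a$.

**B2.** $\operatorname{rank}\partial_u^kA(t)\le r_k$ for all $t\in I$, $1\le u\le d$ and $0\le k\le\ell$.

Taking $r_k=m$ removes the $k$-th condition. Mixed partial derivatives carry no rank condition. A supremum over $\mathcal A(\mathbf r)$ includes all response distributions allowed by Section 2.2.

Put $s_k=\min(r_0,\dots,r_k)$. For $-\frac12\le x\le\beta$, let $s(x)=s_k$ with $k=\min(\ell,\lfloor x+\frac12\rfloor)$. This step function is nonincreasing. Define
$$\Omega(y)=\exp\int_{\beta-y}^\beta\log s(x)\,dx\quad(0\le y\le\beta+\tfrac12),\qquad\Omega(y)=1\quad(y<0).$$
For $2\le p\le\infty$, our rates are expressed through
$$\eta=\frac{2\beta}{2\beta+d},\qquad T_p=\frac{2\beta+d}{dp}-\frac12,\qquad\Psi_p(\delta)=r_0^{1/p}\delta+\Omega(T_p)^{1-\eta}\delta^\eta.$$
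Note that $(1-\eta)(T_p+\frac12)=1/p$ and $T_p\le T_2=\beta/d$.

Call $p$ *exceptional* if $T_p=0$, or if $T_p>0$ and $s$ jumps at $\beta-T_p$. There are at most $\ell+1$ such values. Put $\kappa_p=\log2m$ for exceptional $p$, and $\kappa_p=1$ otherwise. We always have $\kappa_\infty=1$, and $\kappa_2=1$ when $d=1$.

## 3. A Multiscale Spectral Estimator

Fix an integer $D\ge\ell$. Let $V_j$ be the space of functions that are polynomials of degree at most $D$ in each variable on every dyadic cube of side $2^{-j}$. Choose orthonormal bases of $V_0$ (the scaling functions) and of $V_1\ominus V_0$. Transplant the second basis affinely to every dyadic cube, without renormalizing, to obtain the wavelets.

This gives an orthogonal system $\{\phi_\iota\}$. Each $\phi_\iota$ lives on a dyadic cube $Q_\iota$ and satisfies $\int\phi_\iota^2=|Q_\iota|$ and $|\phi_\iota|\le C$. Each cube carries at most $C$ of these functions. The coefficients of $A$ and their unbiased estimators are
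$$W_\iota=\frac1{|Q_\iota|}\int A\phi_\iota,\qquad\hat W_\iota=\frac{m^2}{n|Q_\iota|}\sum_{j=1}^n\phi_\iota(\tau_j)Y_jX_j.$$

An integral of low rank matrices need not have low rank. The next theorem, proved in Section 6.1, shows what remains of B2 after integration.

**Theorem 3.1.** *Let $A\in\mathcal A(\mathbf r)$ and $0\le y<\beta/d+\frac12$. If $\phi_\iota$ is a wavelet on a cube of side $h$, then*
$$\sigma_i(W_\iota)\le C_y\,mh^\beta\,\Omega(y)\,i^{-y-1/2},\qquad1\le i\le m.\tag{3.1}$$
*For a scaling function, (3.1) holds with $h=1$ after a matrix of rank at most $(\ell+1)^dr_0$, independent of $y$, is subtracted from $W_\iota$.*

Let $\mathcal T_\lambda$ replace by zero the eigenvalues of modulus at most $\lambda$. With $m_*=m\vee\log n$, define
$$\hat A=\sum_{\iota:\ n|Q_\iota|\ge m\log^2n}\mathcal T_{\lambda_\iota}(\hat W_\iota)\,\phi_\iota,\qquad\lambda_\iota=C_0\,a\,m\sqrt{\frac{m_*}{n|Q_\iota|}},\tag{3.2}$$
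where $C_0$ is a sufficiently large constant depending only on $D$ and $d$. The following theorem is proved in Section 6.2.

**Theorem 3.2.** *Let $n\ge3$, $n\ge m(\log n)^{2+d/\beta}$ and $A\in\mathcal A(\mathbf r)$. With probability at least $1-n^{-3}$, for every $2\le p\le\infty$,*
$$\sup_{t\in I}\frac1m\|\hat A(t)-A(t)\|_p\le C\kappa_p\Psi_p\big(\sqrt{m_*/n}\big).\tag{3.3}$$
*The root mean square of the left side satisfies the same bound.*

**Remark 1.** The estimator requires $O(n/m)$ eigendecompositions and does not use $\mathbf r$, $\beta$, $L$ or $p$. When $m\ge\log n$, Theorem 5.1 shows that its rate is optimal for all nonexceptional $p$ simultaneously.

**Remark 2.** For $d=1$ and $p=\infty$, the square of (3.3) is of order $((m\vee\log n)/n)^{2\beta/(2\beta+1)}$. This matches the lower bound in [17, Theorem 5.3]. The upper bound in that paper has $m\log n$ in place of $m\vee\log n$.

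## 4. Upper Bound on the Integrated Risk

For the integrated Frobenius risk, the logarithmic side conditions can be removed at the price of adaptivity and computational efficiency. Write $\|A\|_I^2=m^{-2}\int_I\|A(t)\|_2^2\,dt$ and $\varepsilon=\kappa_2\Psi_2(\sqrt{m/n})$. Let $\mathcal N$ be a maximal $K\varepsilon$-separated subset of $\mathcal A(\mathbf r)$ in this norm, and put
$$\check A\in\arg\min_{S\in\mathcal N}\sum_{j=1}^n\big(Y_j-\langle S(\tau_j),X_j\rangle\big)^2.$$
The next result is proved in Section 6.3.

**Theorem 4.1.** *For a sufficiently large constant $K$ and all $n\ge m$, the set $\mathcal N$ is finite and*
$$\sup_{A\in\mathcal A(\mathbf r)}\mathbb E\|\check A-A\|_I^2\le C\varepsilon^2.$$

## 5. Lower Bounds

The first lower bound applies to all estimators. It is proved in Section 6.4.

**Theorem 5.1.** *If $n\ge mr_0$ and $2\le p\le\infty$, then*
$$\inf_{\tilde A}\sup_{A\in\mathcal A(\mathbf r)}\mathbb E\,\frac1{m^2}\int_I\|\tilde A(t)-A(t)\|_p^2\,dt\ge c\,\Psi_p\big(\sqrt{m/n}\big)^2.$$

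Theorems 4.1 and 5.1 together give the main result.

**Corollary 5.1.** *Let $n\ge mr_0$, and define $\bar r$ by*
$$\log\bar r=\frac d\beta\int_{\beta-\beta/d}^\beta\log s(x)\,dx.$$
*If $p=2$ is not exceptional, then*
$$\inf_{\tilde A}\sup_{A\in\mathcal A(\mathbf r)}\mathbb E\|\tilde A-A\|_I^2\asymp\frac{mr_0}n+\Big(\frac{m\bar r}n\Big)^{\frac{2\beta}{2\beta+d}}.$$
*In particular, (1.2) and (1.3) hold for $d=1$ and every rank profile, with $s_k$ in place of $r_k$.*

**Remark 3.** The second term of $\Psi_p$ sees $s$ only on $[\beta-T_p,\beta]$. This window shrinks as $p$ or $d$ grows, so $s_0,s_1,\dots$ drop out one after another. None remains once $p\ge2+4\beta/d$.

For instance, suppose that only the first derivatives are constrained, with rank $r$. Then $\bar r=r(m/r)^{1/(2\beta)}$ for $d=1$, while $\bar r=r$ for $d\ge2$. At exceptional $p$, our bounds on the root mean square error differ by a factor $\log2m$, and we do not close this gap.

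Now split $I$ into $N^d$ equal cubes, with $N$ nonrandom. Say that an estimator has a *single bandwidth* if, on each cube, it is a polynomial of degree at most $D$ computed from the observations falling in that cube. The global estimator in [17, Section 4.1], with windows tiling $[0,1]$, has this form for any choice of penalty. The next theorem is proved in Section 6.5.

**Theorem 5.2.** *Let $n\ge mr_0$. For every $N$, every single bandwidth estimator satisfies*
$$\sup_{A\in\mathcal A(\mathbf r)}\mathbb E\|\tilde A-A\|_I^2\ge c\Big(\frac{mr_0}n\Big)^{\frac{2\beta}{2\beta+d}}.$$

**Remark 4.** For equal ranks this agrees with the optimality results of [17]. When $\bar r\ll r_0$ and $n$ is large, a single bandwidth loses a factor of at least $c(r_0/\bar r)^\eta$. It must estimate a matrix of rank $r_0$ afresh in every window, whereas (3.2) estimates that part only at coarse scales.

## 6. Proofs

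For $R>0$, put
$$\omega(R)=\Big(1\wedge\frac{s_\ell}R\Big)^{\beta-\ell+\frac12}\prod_{k=0}^{\ell-1}\Big(1\wedge\frac{s_k}R\Big)=\exp\int_{-1/2}^\beta\log\Big(1\wedge\frac{s(x)}R\Big)dx.$$
Bound the integrand by $0$ to the left of $\beta-y$ and by $\log(s(x)/R)$ to the right. For $0\le y\le\beta+\frac12$, this gives
$$\omega(R)\le\Omega(y)R^{-y},\qquad\text{with equality if }R=s(\beta-y).\tag{6.1}$$

### 6.1. Proof of Theorem 3.1

Let $F$ be the restriction of $A$ to a segment of length $h$ parallel to an axis. Let $\mathcal IF$ be its Lagrange interpolant at $\ell+1$ equally spaced points, including the endpoints. For $x$ in the segment, call $\Delta=F(x)-\mathcal IF(x)$ a *residual at scale $h$*. By B1 and Taylor's formula, $\|\Delta\|_2\le Cmh^\beta$.

**Lemma 1.** *For $\frac12\le y\le\beta+\frac12$ and every real $R>0$,*
$$e_R(\Delta)\le Cmh^\beta\,\Omega(y)R^{1/2-y}.$$

*Proof.* For $j\le k$, the matrix $F^{(k)}(t)$ is a limit of difference quotients of $F^{(j)}$ of order $k-j$. These have rank at most $(k-j+1)r_j$. Hence $\operatorname{rank}F^{(k)}(t)\le(\ell+1)s_k$.

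Suppose first that $R\ge s_\ell$, and let $k_0$ be the least $k$ with $s_k\le R$. For $k_0\le k\le\ell$, choose a set $G_k$ of at most $2R/s_k$ points such that each point of the segment is within $hs_k/R$ of $G_k$. Let $U$ be the span of the ranges of all the matrices $F^{(k)}(x)$ with $x\in G_k$ and $k_0\le k\le\ell$. Then $\dim U\le C_1R$, where $C_1=2(\ell+1)^2$.

Let $P$ be the orthogonal projection onto $U^\perp$, and put $M_k=\sup_t\|PF^{(k)}(t)\|_1$. The function $PF^{(\ell)}$ vanishes on $G_\ell$ and has rank at most $(\ell+1)s_\ell$. By B1,
$$M_\ell\le C\sqrt{s_\ell}\;m\,(hs_\ell/R)^{\beta-\ell}.$$
For $k_0\le k<\ell$, the function $PF^{(k)}$ vanishes on $G_k$. Integrating from the nearest point of $G_k$ gives
$$M_k\le(hs_k/R)\,M_{k+1}.$$
Because the same projection serves all the derivatives, these gains multiply.

Interpolation reproduces the Taylor polynomial of $PF$ of degree $k_0-1$, taken to be zero if $k_0=0$. Thus $\|P\Delta\|_1\le Ch^{k_0}M_{k_0}$. Since $\Delta-P\Delta$ has rank at most $C_1R$,
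$$e_{C_1R}(\Delta)\le Cmh^\beta\sqrt{s_\ell}\Big(\frac{s_\ell}R\Big)^{\beta-\ell}\prod_{k=k_0}^{\ell-1}\frac{s_k}R=Cmh^\beta\sqrt R\,\omega(R).$$
By (6.1), the lemma holds for $R\ge C_1s_\ell$.

Taking $R=s_\ell$ in the last display also gives
$$\|\Delta\|_1\le\sqrt{C_1s_\ell}\,\|\Delta\|_2+e_{C_1s_\ell}(\Delta)\le Cmh^\beta\sqrt{s_\ell}.$$
This covers $0<R<C_1s_\ell$, because $\Omega(y)\ge s_\ell^y$ and $y\ge\frac12$. ∎

Now let $Q=Q_\iota$ have side $h$. Let $\mathcal I_j$ denote tensor product Lagrange interpolation of degree $\ell$, performed separately on each of the $2^{jd}$ dyadic subcubes of $Q$. On one subcube, write $\mathcal I^{(u)}$ for interpolation in the $u$-th variable. Then
$$\mathrm{Id}-\mathcal I^{(1)}\cdots\mathcal I^{(d)}=\sum_{u=1}^d\mathcal I^{(1)}\cdots\mathcal I^{(u-1)}\big(\mathrm{Id}-\mathcal I^{(u)}\big).$$
So each value of $A-\mathcal I_jA$ is a linear combination of at most $C$ residuals at scale $2^{-j}h$, with bounded coefficients. In particular $\mathcal I_jA\to A$ uniformly, and
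$$W:=\frac1{|Q|}\int_Q(A-\mathcal I_0A)\phi_\iota=\sum_{j\ge0}\frac1{|Q|}\int_Q\mathcal I_{j+1}(A-\mathcal I_jA)\,\phi_\iota.$$
The $j$-th term is a combination of at most $C2^{jd}$ residuals at scale $2^{-j}h$, with coefficients bounded by $C2^{-jd}$.

Let $y\ge\frac12$. Assign the rank budget $cR(j+1)^{-2}2^{-jd}$ to each residual in the $j$-th term, so that the budgets sum to at most $R$. By (2.1) and Lemma 1,
$$e_R(W)\le Cmh^\beta\Omega(y)R^{1/2-y}\sum_{j\ge0}2^{-j\beta}\big((j+1)^22^{jd}\big)^{y-1/2}.$$
The series converges because $d(y-\frac12)<\beta$. Since $\sigma_i(W)\le(2/i)\,e_{i/2}(W)$, the matrix $W$ satisfies (3.1).

For $y=0$, (3.1) follows from $\|W\|_2\le Cmh^\beta$. For $0<y<\frac12$, take a weighted geometric mean of the bounds at $0$ and $\frac12$, using $\Omega(y)=s_\ell^y$ on $[0,\frac12]$.

A wavelet is orthogonal to $\mathcal I_0A$, so in that case $W_\iota=W$. For a scaling function, $W_\iota-W$ is a linear combination of $(\ell+1)^d$ values of $A$. ∎

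### 6.2. Proof of Theorem 3.2

We need two deterministic lemmas and a bound on the noise.

**Lemma 2.** *If $W,\hat W\in\mathbb H_m$ and $\|\hat W-W\|\le\lambda/2$, then*
$$\|\mathcal T_\lambda(\hat W)-W\|_p\le7\,\big\|(\sigma_i(W)\wedge\lambda)_i\big\|_{\ell_p}.$$

*Proof.* Let $R=\#\{i:\sigma_i(W)>\lambda/2\}$. By Weyl's inequality, $\mathcal T_\lambda(\hat W)$ has rank at most $R$. The error $M$ therefore satisfies $\|M\|\le3\lambda/2$ and $\sigma_{R+i}(M)\le\sigma_i(W)$. Use the first bound for the $2R$ largest singular values of $M$, and the second for the others. ∎

**Lemma 3.** *For $A\in\mathcal A(\mathbf r)$, $t\in I$ and $\delta>0$,*
$$\sum_{\iota:\ t\in Q_\iota}\Big\|\Big(\frac{\sigma_i(W_\iota)}m\wedge\frac\delta{|Q_\iota|^{1/2}}\Big)_i\Big\|_{\ell_p}\le C\kappa_p\Psi_p(\delta).$$

*Proof.* By Weyl's inequality, removing the low rank parts of the scaling coefficients costs at most $Cr_0^{1/p}\delta$. After that, every coefficient obeys (3.1).

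A nonnegative nonincreasing sequence $(x_i)_{i\le m}$ has $\ell_p$-norm at most $\sum_RR^{1/p}x_R$, where $R$ runs over the powers of two in $[1,m]$. Also, for any $b>0$,
$$\sum_{j\ge0}\min\big(2^{-j\beta}b,\ 2^{jd/2}\delta\big)\le Cb^{1-\eta}\delta^\eta.$$
Write $T=T_p$, and apply (3.1) at $i=R$ with an exponent $y_R$ that takes at most two values. The remaining sum is at most
$$C\delta^\eta\sum_R\big(\Omega(y_R)R^{T-y_R}\big)^{1-\eta}.$$
There are three cases.

- If $T<0$, take $y_R=0$. The series is geometric.
- If $T>0$ and $p$ is not exceptional, put $R_*=s(\beta-T)$. For a small $\epsilon>0$ depending only on $\beta,d,p$, we have $\Omega(T\pm\epsilon)=\Omega(T)R_*^{\pm\epsilon}$. Take $y_R=T+\epsilon$ for $R\ge R_*$, and $y_R=T-\epsilon$ otherwise. The expression in parentheses is then $\Omega(T)\min(R/R_*,R_*/R)^\epsilon$, which gives two geometric series.
- If $p$ is exceptional, take $y_R=T$. There are at most $C\log2m$ terms.

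In each case the bound is $C\kappa_p\Omega(T)^{1-\eta}\delta^\eta$. ∎

**Lemma 4.** *With probability at least $1-n^{-3}$, we have $\|\hat W_\iota-W_\iota\|\le\lambda_\iota/2$ for all $\iota$ occurring in (3.2).*

*Proof.* Constants in this proof depend only on $D$ and $d$. We use the following result of Bandeira and van Handel [3, Theorem 3.1]. Suppose that an $m\times m$ matrix $Z$ has independent centered Gaussian entries with variances at most $v_*$, and that the variances in each row and column sum to at most $v$. Then $\mathbb E\|Z\|\le C(\sqrt v+\sqrt{v_*\log m})$. With $\nu=4\log n$, Gaussian concentration therefore gives
$$(\mathbb E\|Z\|^\nu)^{1/\nu}\le C\sqrt{v+\nu v_*}.\tag{6.2}$$

Fix $\iota$, and put $\bar n=n|Q_\iota|/m\ge\log^2n$ and $S=\sum_j\phi_\iota(\tau_j)Y_jX_j$. By symmetrization and Jensen's inequality, the $L_\nu$-norm of $\|S-\mathbb ES\|$ is at most $C$ times that of
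$$\Big\|\sum_j\gamma_j\phi_\iota(\tau_j)Y_jX_j\Big\|=\Big\|\sum_{u,u'}Z_{uu'}E_{uu'}\Big\|,$$
where the $\gamma_j$ are independent standard Gaussians. Given the data, the $Z_{uu'}$ are independent centered Gaussians. Their variances are at most $Ca^2N_{uu'}$, where $N_{uu'}=\#\{j:\tau_j\in Q_\iota,\ X_j=E_{uu'}\}$. We apply (6.2) conditionally to the diagonal part and the two triangular parts of $Z$.

Each $N_{uu'}$ is binomial with mean $\bar n/m$, and each row or column sum is binomial with mean $\bar n$. A binomial variable with mean $\mu$ has $L_\nu$-norm at most $C(\mu+\nu)$. Taking a maximum of at most $2n^2$ variables costs only a constant factor in $L_\nu$. Hence
$$(\mathbb E\|S-\mathbb ES\|^\nu)^{1/\nu}\le Ca\sqrt{\bar n+\nu\bar n/m+\nu^2}\le Ca\sqrt{\bar n\,m_*/m}.$$
Since $\hat W_\iota=(m/\bar n)S$, Markov's inequality bounds the failure probability for $\iota$ by $(C/C_0)^{4\log n}$. There are at most $Cn$ indices, so a large $C_0$ suffices. ∎

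Let $2^{-J}$ be the smallest side occurring in (3.2). The corresponding partial sum $A_J=\sum W_\iota\phi_\iota$ is the orthogonal projection of $A$ onto $V_{J+1}$. This projection acts cube by cube, is bounded in the supremum norm, and reproduces polynomials of degree $\ell$. Thus
$$\sup_t\|A(t)-A_J(t)\|_2\le Cm2^{-J\beta}.\tag{6.3}$$
The hypothesis on $n$ says that $\log^2n\le(n/m)^\eta$. Therefore
$$2^{-J\beta}\le C(m\log^2n/n)^{\beta/d}\le C(m/n)^{\eta/2}\le C\Psi_p\big(\sqrt{m/n}\big).$$
On the event of Lemma 4, Lemmas 2 and 3 bound $m^{-1}\|\hat A(t)-A_J(t)\|_p$ by the right side of (3.3), uniformly in $t$. Together with (6.3), this proves (3.3).

Finally, $\|\hat W_\iota\|_2\le Cm^2/|Q_\iota|$ always holds, so the left side of (3.3) never exceeds $Cn$. The complementary event adds at most $C/n$ to its mean square. ∎

### 6.3. Proof of Theorem 4.1

We first bound the size of $\mathcal N$ through an auxiliary Gaussian experiment. Put $\delta=\sqrt{m/n}$, and choose $J\ge0$ with $2^{-J\beta}\asymp\delta^\eta$. Let $c_0>0$ be a constant to be fixed below. For the cubes of side at least $2^{-J}$, observe
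$$\tilde W_\iota=W_\iota+Z_\iota,\qquad Z_\iota=m\,(c_0n|Q_\iota|)^{-1/2}G_\iota,$$
where the $G_\iota$ are independent standard Gaussian vectors in $\mathbb H_m$. By Bessel's inequality, the Kullback–Leibler divergence between the laws for $A$ and $A'$ is at most $c_0n\|A-A'\|_I^2/2$.

We have $\mathbb E\|G_\iota\|\le C\sqrt m$. By Gaussian concentration, there is a numerical constant $K_0$ such that
$$\mathbb E\,\|G_\iota\|^2\,\mathbf 1\{\|G_\iota\|>K_0\sqrt m\}\le C.$$
Threshold $\tilde W_\iota$ at $\tilde\lambda_\iota=2K_0m\delta(c_0|Q_\iota|)^{-1/2}$. If $\|Z_\iota\|\le\tilde\lambda_\iota/2$, Lemma 2 applies. Otherwise the Frobenius error is at most $3\sqrt m\|Z_\iota\|$, and this case contributes at most $C\tilde\lambda_\iota$ in root mean square. Moreover,
$$\sum_{\iota:\ t\in Q_\iota}\tilde\lambda_\iota\le Cm2^{Jd/2}\delta\le Cm\delta^\eta.$$
By Lemma 3, (6.3) and Minkowski's inequality, the resulting estimator has $\mathbb E\|\tilde A-A\|_I^2\le C_2\varepsilon^2$ on $\mathcal A(\mathbf r)$, where $C_2$ depends on $c_0$.

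Take $K^2\ge8C_2$. On any finite subset of $\mathcal N$, selecting the point nearest to $\tilde A$ errs with probability at most $1/2$. Fano's inequality then gives, for $A\in\mathcal A(\mathbf r)$ and $x>0$,
$$\#\{S\in\mathcal N:\|S-A\|_I\le x\}\le4e^{c_0nx^2}.\tag{6.4}$$
The class has diameter at most $2a$, so $\mathcal N$ is finite.

Return to model (1.1), and choose $S_0\in\mathcal N$ within $K\varepsilon$ of $A$. For $S\in\mathcal N$ with $x=\|S-A\|_I\ge2K\varepsilon$, put
$$\xi_j=(Y_j-\langle S(\tau_j),X_j\rangle)^2-(Y_j-\langle S_0(\tau_j),X_j\rangle)^2.$$
Then $\mathbb E\xi_j\ge3x^2/4$, $|\xi_j|\le4a^2$ and $\mathbb E\xi_j^2\le36a^2x^2$. Bernstein's inequality gives
$$\mathbb P(\check A=S)\le\mathbb P\Big(\sum_j\xi_j\le0\Big)\le e^{-c_1nx^2},$$
where $c_1$ depends only on $a$. Fix $c_0=c_1/8$. By (6.4), for $x\ge2K\varepsilon$,
$$\mathbb P\big(x\le\|\check A-A\|_I<2x\big)\le4e^{-c_1nx^2/2}.$$
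Summing over $x=2^iK\varepsilon$, $i\ge1$, yields $\mathbb E\|\check A-A\|_I^2\le4K^2\varepsilon^2+C/n\le C\varepsilon^2$. ∎

### 6.4. Proof of Theorem 5.1

We first construct many wide bumps, of which only a prescribed number have a nonzero $k$-th derivative at any one point.

**Lemma 5.** *Let $q_0\ge\dots\ge q_\ell=1$ be powers of two, and put $\Gamma=q_0^\beta/(q_1\cdots q_{\ell-1})$. There are $g_1,\dots,g_{q_0}\in C_c^\infty((0,1)^d)$ with $\int g_i^2\asymp1$ such that:*

1. *for each $t$, $u$ and $k\le\ell$, at most $q_k$ of the numbers $\partial_u^kg_i(t)$ are nonzero;*
2. *every sum $\sum_{z\in\mathbb Z^d}\sum_i\epsilon_{z,i}\,g_i(t-z)$ with $|\epsilon_{z,i}|\le1$ is bounded by $C\Gamma$ and satisfies the condition defining $\Sigma(\beta,C\Gamma)$ on $\mathbb R^d$.*

*Proof.* Put $w_k=2^{\ell-k}q_k$. By downward induction we define families $\mathcal F_k$, each consisting of $q_k$ smooth nonnegative functions supported in $(0,w_k)$. The family $\mathcal F_\ell$ consists of one fixed bump of integral one. The members of $\mathcal F_{k-1}$ are
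$$x\longmapsto\int_{x-w_{k-1}/2}^xf(y-jw_k)\,dy,\qquad f\in\mathcal F_k,\quad0\le j<q_{k-1}/q_k.$$
Such a function has derivative $f(x-jw_k)-f(x-jw_k-w_{k-1}/2)$, and $w_{k-1}/2=w_kq_{k-1}/q_k$. Hence, between two consecutive multiples of $w_k$, at most one value of $j$ gives nonzero derivatives.

Iterating, on each such interval at most $q_k$ members of $\mathcal F_0$ have a nonzero $k$-th derivative. Those derivatives are signed translates of members of $\mathcal F_k$.

A member of $\mathcal F_k$ has integral $\prod_{j=k}^{\ell-1}(w_j/2)\asymp q_k\cdots q_\ell$ and supremum at most $Cq_{k+1}\cdots q_\ell$. Let $f_1,\dots,f_{q_0}$ be the functions $f(w_0x)/(q_1\cdots q_\ell)$ with $f\in\mathcal F_0$. They are bounded by $C$ and have integrals of order one, so $\int f_i^2\asymp1$.

Put $q_{\ell+1}=1$ and $K_k=\prod_{j=1}^k(q_0/q_j)$. For $k\le\ell+1$, we have $|f_i^{(k)}|\le CK_k$, and at most $q_k$ of these derivatives are nonzero at any point. Set $g_i(t)=\prod_{u=1}^df_i(t_u)$. The first assertion follows.

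The factors $q_0/q_j$ are nondecreasing, so $K_jK_k\le K_{j+k}$. For a multi-index with $1\le|\alpha|\le\ell+1$ and, say, $\alpha_1\ge1$,
$$\sum_i|\partial^\alpha g_i|\le Cq_{\alpha_1}\prod_uK_{\alpha_u}=Cq_0K_{\alpha_1-1}\prod_{u\ge2}K_{\alpha_u}\le Cq_0K_{|\alpha|-1}.$$
Distinct integer translates have disjoint supports, and $K_\ell=q_0K_{\ell-1}$. The derivatives of order $\ell$ of the sum in the second assertion therefore have increments at most
$$Cq_0K_{\ell-1}\min(1,q_0|t-t'|)\le C\Gamma|t-t'|^{\beta-\ell}.$$
The sum itself is at most $Cq_0\le C\Gamma$. ∎

*The hypotheses.* For $x\ge1$, let $[x]_2$ be the largest power of two not exceeding $1\vee(x/2)$, so that $x/4<[x]_2\le x$. Put $m_1=[m]_2$ and $\delta=\sqrt{m/n}$. Take an integer $1\le r\le m$, put $\rho=[r]_2$, and let $q$ be a power of two with $q\rho\le m_1$.

Split $\{1,\dots,m_1\}$ into $\rho$ equal groups. For $i\le q$ and $b\le\rho$, let $v_{ib}$ be the $i$-th row of a Hadamard matrix of order $m_1/\rho$, placed on group $b$ and extended by zero. These vectors are orthogonal.

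Let $N\ge1$ be an integer. For $z\in\{0,\dots,N-1\}^d$ and sign vectors $\theta_{zib}\in\{\pm1\}^{m_1}$, put
$$M_{zi}=\sum_{b=1}^\rho\theta_{zib}v_{ib}^T,\qquad H_{zi}=\begin{pmatrix}0&M_{zi}\\M_{zi}^T&0\end{pmatrix}.$$
If $r=1$, use instead $H_{zi}=\binom{\theta_{zi1}}{v_{i1}}\binom{\theta_{zi1}}{v_{i1}}^T$, which has the same upper right block. Pad with zeros to size $m$. In both cases $H_{zi}$ has rank at most $r$ and entries bounded by one. Flipping one sign changes at most $Cm/\rho$ entries.

Given functions $g_1,\dots,g_q$ that vanish outside $I$ and have $\int g_i^2\asymp1$, define
$$A_\theta(t)=\mu\sum_z\sum_{i=1}^qg_i(Nt-z)H_{zi}.\tag{6.5}$$

**Lemma 6.** *Suppose that all $A_\theta$ lie in $\mathcal A(\mathbf r)$, that $|\langle A_\theta(t),E\rangle|\le a/2$ for all $t$ and $E$, and that $\mu\le c\sqrt{\rho N^d}\,\delta$ with $c$ small enough. Then the minimax risk in Theorem 5.1 is at least $c'(q\rho)^{2/p}\mu^2/\rho$.*

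*Proof.* Let $Y=\pm a$ with conditional probabilities $\frac12\pm\langle A_\theta(\tau),X\rangle/(2a)$, which lie in $[\frac14,\frac34]$. If $\theta$ and $\theta'$ differ in one sign, the Kullback–Leibler divergence between the samples is at most
$$Cn\|A_\theta-A_{\theta'}\|_I^2\le\frac{Cn\mu^2}{m\rho N^d}\le1.$$
Give $\theta$ the uniform distribution. By the two-point bound underlying Assouad's lemma [14, Chapter 2], every estimator of any one sign has mean squared error at least a positive constant.

Let $V$ have the $q\rho$ orthonormal columns $v_{ib}/|v_{ib}|$. Let $B_\theta$ and $\tilde B$ be the blocks of $A_\theta$ and $\tilde A$ in the position of $M_{zi}$. For $p\ge2$,
$$\|\tilde A-A_\theta\|_p^2\ge(q\rho)^{2/p-1}\|(\tilde B-B_\theta)V\|_2^2.$$
Column $(i,b)$ of $B_\theta V$ is $\mu\sqrt{m_1/\rho}\,\sum_zg_i(Nt-z)\theta_{zib}$. Thus the signs are the coefficients of $B_\theta V$ in an orthogonal system of matrix valued functions. The squared $L_2$-norms of these functions sum to at least $c\mu^2m^2q$. Bessel's inequality gives
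$$\mathbb E\int_I\|(\tilde B-B_\theta)V\|_2^2\ge c\mu^2m^2q,$$
and the lemma follows. ∎

*The first term of $\Psi_p$.* Take $r=r_0$, $q=N=1$, $g_1=1$ on $I$, and $\mu=c\sqrt\rho\,\delta$. The hypotheses are constant, and $\mu\le c$ because $n\ge mr_0$. Lemma 6 gives the lower bound $cr_0^{2/p}\delta^2$.

*The second term.* Put $R=s(\beta-T_p)$ if $T_p>0$, and $R=1$ otherwise. Let $w=R^{-1/2}\omega(R)$. By the equality case of (6.1), or by $\omega(1)=1$,
$$\Omega(T_p)^{1-\eta}\delta^\eta=R^{1/p}w^{1-\eta}\delta^\eta.$$
If $w\le\delta$, this is at most $r_0^{1/p}\delta$, and the first term suffices. Assume therefore that $w>\delta$. Set
$$r=s_\ell\wedge R,\qquad q_k=\big[(s_k\wedge R)/r\big]_2,\qquad q=q_0,\qquad N=\big\lceil(w/\delta)^{2/(2\beta+d)}\big\rceil.$$
Then $q\rho\asymp R$. Also $q\rho\le m_1$: this is clear when $q=1$, and otherwise $q\rho$ is a power of two not exceeding $R/2$. The constant in Lemma 5 satisfies
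$$\frac1\Gamma\asymp\Big(\frac rR\Big)^{\beta-\ell+1}\prod_{k=1}^{\ell-1}\frac{s_k\wedge R}R=\sqrt r\,w.$$

Use the functions of Lemma 5 in (6.5), with $\mu=c\sqrt\rho\,N^{-\beta}w\asymp cN^{-\beta}/\Gamma$. For small $c$, the second assertion of that lemma gives B1 with the bound $a/2$. The first assertion gives $\operatorname{rank}\partial_u^kA_\theta\le q_kr\le r_k$, which is B2.

The choice of $N$ ensures that $N^{-\beta}w\le N^{d/2}\delta$ and $N^{-\beta}w\asymp w^{1-\eta}\delta^\eta$. Lemma 6 therefore applies and gives the lower bound $c\,(R^{1/p}w^{1-\eta}\delta^\eta)^2$. ∎

### 6.5. Proof of Theorem 5.2

The function $A(t)=cN^{-\beta}\sin(2\pi Nt_1)\mathbf 1\mathbf 1^T$ belongs to $\mathcal A(\mathbf r)$. On each cube the sine runs through a full period, so its root mean square distance from the polynomials of degree at most $D$ is a positive constant. The maximal risk is therefore at least $cN^{-2\beta}$.

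Next take the constant hypotheses of Section 6.4 with $r=r_0$, now with $\mu=c\min(1,\sqrt{\rho N^d}\,\delta)$. For two hypotheses differing in one sign, the observations in a given cube have Kullback–Leibler divergence at most $CnN^{-d}\mu^2/(m\rho)\le1$. The estimator on that cube uses only these observations. The proof of Lemma 6, with $p=2$ and integration over that cube, shows that the cube contributes at least $cN^{-d}\mu^2$ to the Bayes risk.

Summing over the cubes and combining the two bounds, the maximal risk is at least
$$c\max\Big\{N^{-2\beta},\ \min\Big(1,\frac{N^dmr_0}n\Big)\Big\}\ge c\Big(\frac{mr_0}n\Big)^{\frac{2\beta}{2\beta+d}}.\qquad∎$$

## References

The standard concentration and symmetrization inequalities used above can be found in [13].

1. B. K. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24 (1993).
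2. P. Alquier and N. Marie. Matrix factorization for multivariate time series analysis. arXiv:1903.05589.
3. A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44 (2016), 2479–2506.
4. L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65 (1983).
5. S. Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.* 43 (2015).
6. Z. Chen, Y. Yang and F. Yao. Dynamic matrix recovery. arXiv:2305.10524.
7. D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81 (1994).
8. L. Hörmander. *The Analysis of Linear Partial Differential Operators I.* Springer, 1983.
9. O. Klopp. Matrix completion by singular value thresholding: sharp bounds. arXiv:1502.00146.
10. V. Koltchinskii, K. Lounici and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39 (2011).
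11. J. Lee, T. Li and A. J. Rothman. Nonparametric estimation of time-varying network connections by multi-stage smoothing. arXiv:2605.06862.
12. P. W. MacDonald, E. Levina and J. Zhu. Latent process models for functional network data. arXiv:2210.07491.
13. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
14. A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
15. L. Xu and M. A. Davenport. Dynamic matrix recovery from incomplete observations under an exact low-rank constraint. arXiv:1610.09420.
16. Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27 (1999).
17. F. Zhou. Nonparametric estimation of low rank matrix valued function. arXiv:1802.06292.
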